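# A Least Squares Proof of the Existence Theorem for the Monotone Vector Variational Inequality

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Vector variational inequalities go back to F. Giannessi [6], who worked in finite dimensions. G.-Y. Chen and X.-Q. Yang [4, Theorem 2.1] gave the basic existence theorem in reflexive Banach spaces. It states that, when the ordering cone and its polar have interior points, the inequality for a monotone $v$-hemicontinuous map on a nonempty closed convex set is solvable if the set is bounded or the map is weakly coercive. Their argument uses a linearization lemma and the KKM theorem in the bounded case, and scalarization and the Hartman–Stampacchia theorem in the coercive case.

Scalarization reduces both cases to the theorem of F. E. Browder [1] and of P. Hartman and G. Stampacchia [8]; see W. Oettli [13] for reductions of this kind. That theorem is the scalar case of the result to be proved, so quoting it only moves the difficulty elsewhere. Its classical proofs use Brouwer's theorem, but this is known to be avoidable. One can use G. J. Minty's theorem on finite systems of linear inequalities [11] or, with F.-C. Liu [10], the Mazur–Orlicz theorem. J.-P. Crouzeix [5] gave an elementary proof for compact sets in finite dimensions. The simplest self-contained route known to us is the convex KKM principle of A. Granas and M. Lassonde [7, 9], which is proved by induction combined with a minimization.

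In this paper we prove the full theorem of Chen and Yang by differentiating one sum of squares. The bounded and coercive cases are treated together. There is no induction and no auxiliary lemma, and no fixed point, KKM, or minimax theorem is used. The only result quoted in the proof is the following textbook fact.

**Weak Compactness Theorem.** *Every bounded closed convex subset of a reflexive Banach space is weakly compact.*

The individual devices have earlier sources. The scalarization and the restriction to a ball appear in [4], and the passage along a segment is Minty's [12]. Barycenters weighted by a partition of unity were used by Browder [2], who applied Brouwer's theorem to them. The sum of squared positive parts, and the direction in which it decreases, come from the treatment of symmetric matrix games by G. W. Brown and J. von Neumann [3]. Our contribution is to apply this last device directly to the variational inequality, in place of the intersection theorem. The proof is in Section 2. Section 3 is an independent supplement on the equivalence theorem [4, Theorem 4.1].

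All spaces are real. Let $X$ and $Y\ne\{0\}$ be Banach spaces, and let $L(X,Y)$ be the space of bounded linear operators. We write $(l,x)$ for the value of a linear operator or functional $l$ at $x$. A convex cone $P\subset Y$ makes $(Y,P)$ an ordered Banach space, with polar cone
$$P^*=\{s\in Y^*\mid (s,p)\ge 0\text{ for all }p\in P\}.$$
A nonzero $s\in P^*$ is positive on $\operatorname{int}P$, because it maps this set onto an open subset of $\mathbb R$ contained in $[0,\infty)$. For $a\in\mathbb R$ we put $a^+=\max(a,0)$. The function $(a^+)^2$ is differentiable on $\mathbb R$, with derivative $2a^+$.

## 2. SOLVABILITY OF THE VECTOR VARIATIONAL INEQUALITY

In this section we recall the problem and its hypotheses, prove the existence theorem, and compare the proof with the earlier ones.

Let $K\subset X$ be convex and let $T:K\to L(X,Y)$. The vector variational inequality problem asks for $x\in K$ with
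$$(T(x),w-x)\notin-\operatorname{int}P\qquad\text{for all }w\in K.\tag{VVIP}$$

**Definition 2.1.** $T$ is *monotone* if $(T(x)-T(y),x-y)\in P$ for all $x,y\in K$. It is *$v$-hemicontinuous* if, for all $x,w\in K$, the map $t\mapsto(T(x+t(w-x)),w-x)$ is continuous at $0^+$.

**Definition 2.2.** For unbounded $K$, the map $T$ is *weakly coercive* if there are $x_0\in K$ and $s\in\operatorname{int}P^*$ such that
$$\frac{(s\circ T(x)-s\circ T(x_0),\,x-x_0)}{\|x-x_0\|}\to+\infty\qquad\text{as }\|x\|\to\infty,\ x\in K.$$
Such an $s$ is necessarily nonzero.

**Theorem 2.1** (Chen and Yang). *Let $X$ be a reflexive Banach space, and let $(Y,P)$ be an ordered Banach space for which $\operatorname{int}P$ and $\operatorname{int}P^*$ are nonempty. Let $K\subset X$ be nonempty, closed and convex, and let $T:K\to L(X,Y)$ be monotone and $v$-hemicontinuous. Then* (VVIP) *has a solution in each of the following cases:*

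(i) *$K$ is bounded;*

(ii) *$T$ is weakly coercive.*

**Proof.** In case (i) take any $x_0\in K$ and any nonzero $s\in\operatorname{int}P^*$. In case (ii) take them from Definition 2.2. Put $A(x)=s\circ T(x)\in X^*$. Since $s$ is positive on $\operatorname{int}P$, it is enough to find $x\in K$ with
$$(A(x),w-x)\ge0\qquad\text{for all }w\in K.\tag{1}$$
Choose $r>0$ such that
$$(A(x),x-x_0)>0\qquad\text{whenever }x\in K,\ \|x-x_0\|=r.\tag{2}$$
Any large $r$ will do: in case (i) there is then no such $x$, and in case (ii) the quotient in Definition 2.2 exceeds $\|A(x_0)\|$. The set $D=\{x\in K\mid\|x-x_0\|\le r\}$ is nonempty, convex and weakly compact.

Suppose that (1) has no solution. Then for each $x\in D$ there is $w\in K$ with $(A(x),x-w)>0$. If $\|x-x_0\|=r$, we take $w=x_0$, as (2) allows. For small $t>0$ the point $y=x+t(w-x)$ lies in $D$, and by $v$-hemicontinuity
$$(A(y),x-y)=t\,(A(y),x-w)>0.$$
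Thus the weakly open sets $\{x\mid(A(y),x-y)>0\}$, $y\in D$, cover $D$. Let $y_1,\dots,y_n\in D$ give a finite subcover, and put
$$h_i(x)=(A(y_i),x-y_i),\qquad \Phi(x)=\sum_{i=1}^n\big(h_i(x)^+\big)^2.$$

The weakly continuous function $\Phi$ attains its minimum over $D$ at some point $\bar x$. By the covering property, the numbers $\lambda_i=h_i(\bar x)^+$ are not all zero. Let $z=\sum\lambda_iy_i\big/\sum\lambda_i\in D$. Monotonicity of $T$ and $s\in P^*$ give $h_i(z)\le(A(z),z-y_i)$, so
$$\sum\lambda_ih_i(z)\le\Big(A(z),\sum\lambda_i(z-y_i)\Big)=0.\tag{3}$$
Since each $h_i$ is affine and $\lambda_ih_i(\bar x)=\lambda_i^2$,
$$\frac{d}{dt}\,\Phi\big(\bar x+t(z-\bar x)\big)\Big|_{t=0}=2\sum\lambda_i\big(h_i(z)-h_i(\bar x)\big)\le-2\sum\lambda_i^2<0.\tag{4}$$
The segment from $\bar x$ to $z$ lies in $D$, so this contradicts the minimality of $\bar x$. ∎

**Remark.** (1) A proof of Theorem 2.1 through [7, 9] needs the same scalarization, ball, segment and compactness arguments. It also needs three further steps; see [9, Theorem 1 and Proposition 2].

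- The KKM covering condition is derived from monotonicity.
- An induction on the number of sets supplies points lying in all the sets but one.
- The largest of the distances to the sets is minimized. The minimizer is then moved toward one of these points, with separate estimates for the omitted set and for the others.

In the proof above, (3) is what remains of the first step. The second step disappears, because the direction of descent is given by a formula. The third becomes the single derivative (4). Likewise, the weights that a separation or minimax theorem would have to supply are here just the violations $h_i(\bar x)^+$.

(2) The proof needs only one nonzero $s\in P^*$ for which $A=s\circ T$ is monotone, is $v$-hemicontinuous, and satisfies (2) for some $x_0$ and $r$. Under the stated hypotheses it also gives a stronger conclusion. Indeed, $s\in\operatorname{int}P^*$ is positive on $P\setminus\{0\}$, so a solution of (1) satisfies $(T(x),w-x)\notin-(P\setminus\{0\})$ for all $w\in K$.

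(3) Scalarizing in case (i) also avoids a gap in [4]. There the sets
$$F_2(y)=\{x\in K\mid(T(y),y-x)\notin-\operatorname{int}P\}$$
are taken to be weakly compact because they are closed subsets of $K$. They need not be weakly closed, as the next example shows.

**Example 2.1.** Let $X=Y$ be the Hilbert space $\mathbb R\times\ell^2$, and let $P=\{(a,v)\mid a\ge\|v\|\}$. Let $K$ be the closed ball of radius $2$ about $0$, and let every $T(x)$ be the identity. The hypotheses of Theorem 2.1(i) hold, and $F_2(0)=K\setminus\operatorname{int}P$. If $e_n$ are the standard unit vectors of $\ell^2$, the points $(1,e_n)$ belong to $F_2(0)$, but their weak limit $(1,0)$ does not.

## 3. THE VECTOR COMPLEMENTARY PROBLEM AND THE WEAK MINIMAL ELEMENT PROBLEM

Chen and Yang [4, Theorem 4.1] pass from (VVIP) on a cone to four related problems, using an existence theorem for efficient points. In this section we replace that theorem by the choice of a point of least norm.

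Let $(X,C)$ and $(Y,P)$ be ordered Banach spaces whose cones have interior points. Let $T:X\to L(X,Y)$, $f:X\to Y$ and $l\in L(X,Y)$ be given, and put
$$\mathcal F=\{u\in C\mid(T(u),v)\notin-\operatorname{int}P\text{ for all }v\in C\}.$$
The complementary, unilateral minimization, weak minimal element, and extremum problems are as follows.

- (VCP) Find $x\in\mathcal F$ with $(T(x),x)\notin\operatorname{int}P$.
- (VUMP) Find $x\in C$ with $f(u)-f(x)\notin-\operatorname{int}P$ for all $u\in C$.
- (WMEP) Find $x\in\mathcal F$ with $x-u\notin\operatorname{int}C$ for all $u\in\mathcal F$.
- (VEP) Find $x\in\mathcal F$ with $(l,x-u)\notin\operatorname{int}P$ for all $u\in\mathcal F$.

**Theorem 3.1.** *Assume that $C$ is closed and that*

(a) *$T$ is the Fréchet derivative of $f$, and $f$ is convex with respect to $P$;*

(b) *$v\notin\operatorname{int}C$ implies $(l,v)\notin\operatorname{int}P$;*

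(c) *some operator $T(u)$ is one to one and maps the unit sphere onto a compact set;*

(d) *$u,x\in C$ and $x-u\in\operatorname{int}C$ imply $\|u\|<\|x\|$.*

*If* (VVIP) *is solvable for $K=C$, then each of the four problems is solvable.*

**Proof.** Let $x$ solve (VVIP). The choices $w=x+v$ with $v\in C$, and $w=0$, show that $x\in\mathcal F$ and that $x$ solves (VCP).

By (a), $f(u+v)-f(u)-(T(u),v)\in\overline P$ for all $u,v\in X$. Since $\overline P+\operatorname{int}P\subset\operatorname{int}P$,
$$f(u+v)-f(u)\in-\operatorname{int}P\quad\text{implies}\quad(T(u),v)\in-\operatorname{int}P.$$
Hence $x$ solves (VUMP). Conversely, if $(T(u),v)\in-\operatorname{int}P$, then $f(u+tv)-f(u)\in-\operatorname{int}P$ for small $t>0$. Therefore
$$\mathcal F=\{u\in C\mid f(u+v)-f(u)\notin-\operatorname{int}P\text{ for all }v\in C\},$$
and this set is closed because $f$ is continuous.

The compact image in (c) does not contain $0$, so that operator is bounded below. The unit sphere is therefore compact, and $X$ is finite dimensional. Thus the nonempty closed set $\mathcal F$ has a point of least norm. This point solves (WMEP) by (d), and then (VEP) by (b). ∎

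**Remark.** In [4, Definition 4.2 and Theorem 4.1] the one to one operator is required to map *every* bounded set onto a compact set. Applied to the sets $\{tv\mid0<t\le1\}$, this forces $X=\{0\}$. Then $C$ is closed and (c) holds, so Theorem 3.1 contains the printed statement. The weaker condition (c) removes this degeneracy, although it still confines $X$ to finite dimensions. Theorem 2.1 has no such restriction.
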